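# The Perception-Distortion Tradeoff in Side-by-Side Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the perception-distortion tradeoff models a real-vs.-fake study as a test on a single image. Many actual studies show a reconstruction next to its own ground truth. An algorithm reduces the ideal observer of such a study to guessing exactly when the two images are exchangeable. We ask how much distortion this costs. For every source, degradation and squared feature distance of finite mean, including MSE, LPIPS and 1−SSIM, we prove a lower bound in terms of the square root of the posterior sampling operator. For noiseless degradations, the bound shows that posterior sampling is optimal. The cost in MSE is then exactly 3 dB, although the single-image cost can be arbitrarily close to 0 dB. For jointly Gaussian signals and measurements, one estimator attains the bound for all feature distances at once. For the MSE and images made of many i.i.d. blocks, the whole tradeoff curve tends to a straight line. Finally, in white Gaussian denoising of a source with a density, the two tests have the same MSE cost only if the source is Gaussian, and in high dimension the gap between them can approach the full 3 dB.

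## 1 Introduction

Blau and Michaeli [1] showed that a restoration algorithm must generally give up accuracy in order to produce realistic images. They also bounded the loss. A sample from the posterior is perfectly realistic, and its mean square error (MSE) is twice the minimum, a loss of 3 dB. Freirich, Michaeli and Meir [2] later found the exact price of realism, and concluded that posterior sampling is often not optimal.

Both results use a definition of realism that [1] derives from real-vs.-fake user studies. In that derivation the observer sees one image, which is either natural or restored. Some of the studies cited there follow a different protocol: the observer compares a reconstruction with *its own ground truth* and must say which is which [3], [4]. The two images are then dependent, and their relation can expose the fake even when each image alone is perfectly natural.

What does it cost to fool this observer? A posterior sample still does so, and therefore 3 dB is enough. The question is how much of the saving found in [2] survives.

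For noiseless degradations, such as downsampling, masking and conversion to grayscale, we prove that none of it does. This holds for every source and every squared feature distance of finite mean (Theorem 2). It follows from a lower bound that is valid for arbitrary degradations (Theorem 1). The same bound is attained in jointly Gaussian problems, by an estimator that does not depend on the feature distance (Theorem 3). For the MSE and images made of many i.i.d. blocks, we also find the limiting cost of every intermediate fooling rate (Theorem 4).

We then study the MSE in white Gaussian denoising of sources with a density. The side-by-side test is strictly more expensive than the single-image test for every non-Gaussian source (Theorem 5). For a fixed source with a bounded and almost everywhere continuous density, its cost in dB vanishes with the noise (Theorem 6). In high dimension, however, a small contamination of a Gaussian source can raise this cost to nearly 3 dB while the single-image cost stays near zero (Theorem 7).

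## 2 Real-vs.-fake tests

Let $X$ be an image, $Y$ its degraded version and $\hat X$ a reconstruction. Earlier results can be sorted by what the observer is allowed to see.

### 2.1 A single image

An observer who sees $X$ or $\hat X$, with equal probabilities, succeeds with probability at most $\frac12+\frac12 d_{\rm TV}(p_X,p_{\hat X})$. Following [1], write $D_{\min}$ for the least distortion of any estimator, and $D_{\max}$ for the least distortion subject to $p_{\hat X}=p_X$. For the MSE, with $X^*=\mathbb E[X|Y]$, it is shown in [2, Theorem 1] that
$$D_{\max}=D_{\min}+W_2^2(p_X,p_{X^*}),\tag{1}$$
where $W_2$ is the Wasserstein distance. This optimal transport view is developed further in [5], [6], and finite alphabets are treated in [7].

### 2.2 An image and the measurement

If the observer also sees $Y$, perfect realism means $p_{\hat X,Y}=p_{X,Y}$, which is the definition of posterior sampling (see [8]). When $Y=h(X)$, posterior sampling is also forced by requiring both $p_{\hat X}=p_X$ and the consistency condition $h(\hat X)=Y$ [9]. A factor of two is necessary as well in compression without shared randomness, where the encoder is optimized [10], [11].

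In our setting the observer is not given $Y$, consistency is not required, and the degradation is fixed and arbitrary.

### 2.3 An image and its ground truth

In a side-by-side study the observer receives $(X,\hat X)$ or $(\hat X,X)$, with equal probabilities. The best probability of identifying the order is $\frac12+\frac12 d_{\rm pair}$, where
$$d_{\rm pair}=d_{\rm TV}\big(p_{X,\hat X},\,p_{\hat X,X}\big)\ \ge\ d_{\rm TV}(p_X,p_{\hat X}).\tag{2}$$
This index vanishes exactly when $(X,\hat X)$ is exchangeable. Exchangeability with the true outcome is an established reliability criterion for ensemble weather forecasts [12]. To our knowledge, the least distortion compatible with it has not been studied.

## 3 Problem formulation

Let $X\in\mathbb R^n$, and let $Y$ take values in a Euclidean space. An *estimator* is a conditional distribution $p_{\hat X|Y}$, with $X$ and $\hat X$ independent given $Y$.

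**Definition 1.** An estimator is *exchangeable* if $d_{\rm pair}=0$. We denote by $D_{\rm pair}$ the infimum of $\mathbb E[\Delta(X,\hat X)]$ over exchangeable estimators.

The posterior sampler is exchangeable, since it makes $X$ and $\hat X$ i.i.d. given $Y$. There are generally many others, such as a draw from $p_X$ that ignores $Y$. Writing $D_{\rm post}$ for the distortion of the posterior sampler, we have
$$D_{\min}\le D_{\max}\le D_{\rm pair}\le D_{\rm post}.\tag{3}$$

### 3.1 Feature distortions

**Definition 2.** A *feature distortion* has the form $\Delta(x,\hat x)=\|f(x)-f(\hat x)\|^2$, where $f$ is a Borel map into a separable Hilbert space $\mathcal H$ and $\mathbb E\|f(X)\|^2<\infty$.

This class contains the MSE and squared distances between deep features, such as LPIPS [13]. It also contains the $\ell_1$ distance and $1-\mathrm{SSIM}$ [14] (see Appendix A). Whenever we use the MSE, we assume $\mathbb E\|X\|^2<\infty$. In that case $D_{\rm post}=2D_{\min}$, and every estimator satisfies
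$$\mathbb E\|X-\hat X\|^2=D_{\min}+\mathbb E\|X^*-\hat X\|^2.\tag{4}$$

### 3.2 The two tests are different

**Example 1.** Let $Z_1,Z_2$ be independent standard normal variables, and let $a>0$ and $0<c<1$. Consider inpainting the second pixel of
$$X=\big(aZ_1,\ cZ_1+\sqrt{1-c^2}\,Z_2\big)$$
from the first, under the MSE. Here $X^*=uZ_1$ with $u=(a,c)^T$, and $D_{\min}=1-c^2$.

Let $\Sigma$ be the covariance of $X$. If $p_{\hat X}=p_X$, then $\mathbb E\langle X,\hat X\rangle=\mathbb E[Z_1u^T\hat X]\le (u^T\Sigma u)^{1/2}$. Equality holds when $\hat X$ is drawn from $p_X$ conditioned on $u^T\hat X=(u^T\Sigma u)^{1/2}Z_1$. Hence
$$D_{\max}=2(1+a^2)-2\sqrt{c^2+2a^2c^2+a^4}.$$
The ratio $D_{\max}/D_{\min}$ tends to $3/2$ if $a=1$ and $c\to1$. It tends to $1$ if $a\to0$ and then $c\to1$.

For this optimal estimator, $\mathbb E[X\hat X^T]$ is proportional to $u(\Sigma u)^T$. That matrix is not symmetric, since $u$ is not an eigenvector of $\Sigma$. The estimator therefore passes the single-image test and fails the side-by-side test.

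## 4 The side-by-side tradeoff

### 4.1 Bounding the cost of exchangeability

Degrading an image and then sampling from the posterior defines an operator on $L^2(p_X;\mathcal H)$,
$$(Gg)(x)=\mathbb E\big[\,\mathbb E[g(X)|Y]\ \big|\ X=x\big].$$
This is the operator of the two-component Gibbs sampler. It is self-adjoint and satisfies $0\preceq G\preceq I$ [15]. In its terms, $D_{\rm post}=2\langle f,(I-G)f\rangle$. An exchangeable estimator can at best replace $G$ by its square root (see proof in Appendix B).

**Theorem 1 (The square root bound).** *For every $p_{X,Y}$ and every feature distortion,*
$$D_{\rm pair}\ \ge\ 2\,\big\langle f,(I-G^{1/2})f\big\rangle.\tag{5}$$
*An exchangeable estimator that attains the right-hand side satisfies $\mathbb E[f(X)|Y]=(G^{1/2}f)(\hat X)$ almost surely. Moreover, if $D_{\rm post}>0$ and $f^*=\mathbb E[f(X)|Y]$, then*
$$D_{\rm pair}\ \ge\ \frac{D_{\rm post}}{1+\sqrt v},\qquad v=\frac{\mathbb E\|f^*-\mathbb E[f^*|X]\|^2}{\mathbb E\|f^*-f(X)\|^2}.\tag{6}$$

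The number $v$ comes from the bias-variance decomposition of $f^*$. It is the fraction of the error that is due to variance across repeated degradations of the same image. For example, if 99% of the minimum MSE is squared bias, then fooling the observer costs at least a factor of $2/1.1\approx1.82$.

### 4.2 Noiseless degradations

When $Y$ is a function of $X$, the error is all bias (see proof in Appendix C).

**Theorem 2.** *If $Y=h(X)$ for a Borel map $h$, then $D_{\rm pair}=D_{\rm post}$ for every source and every feature distortion. In particular, for the MSE,*
$$D_{\rm pair}=2D_{\min}.$$
*If $h$ is linear, the posterior sampler is the only exchangeable estimator with this MSE.*

Thus the 3 dB upper bound of [1] is the exact cost of the side-by-side test in noiseless super-resolution, inpainting and colorization. In Example 1, $D_{\rm pair}/D_{\min}=2$ for all $a$ and $c$, although $D_{\max}/D_{\min}$ comes arbitrarily close to $1$.

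### 4.3 Gaussian signals and measurements

Let $(X,Y)$ be centered and jointly Gaussian. Let $\Sigma\succ0$ and $\Sigma_*$ be the covariances of $X$ and $X^*$. Choose an invertible matrix $A$ with
$$\Sigma=AA^T,\qquad \Sigma_*=A\Lambda^2A^T,\qquad\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_n),$$
where $\rho_i\in[0,1]$ are the canonical correlations. Define
$$\hat X=AV,\qquad V_i=\begin{cases}(A^{-1}X^*)_i/\rho_i,&\rho_i>0,\\ \text{an independent }\mathcal N(0,1)\text{ variable},&\rho_i=0.\end{cases}\tag{7}$$

**Theorem 3.** *The estimator (7) is exchangeable and attains (5) for all feature distortions simultaneously. For the MSE,*
$$D_{\rm pair}=2\operatorname{tr}\big(\Sigma-\Sigma\#\Sigma_*\big),\qquad \Sigma\#\Sigma_*=\Sigma^{1/2}\big(\Sigma^{-1/2}\Sigma_*\Sigma^{-1/2}\big)^{1/2}\Sigma^{1/2},$$
*and $D_{\rm pair}=D_{\max}$ if and only if $\Sigma$ and $\Sigma_*$ commute.*

The proof is in Appendix D. Optimality here is among all exchangeable estimators, linear or not, and the features may be nonlinear. The same estimator minimizes the MSE, minimizes LPIPS and maximizes SSIM.

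The matrix $\Sigma\#\Sigma_*$ is the geometric mean of the two covariances. Its trace takes the place of $\operatorname{tr}(\Sigma^{1/2}\Sigma_*\Sigma^{1/2})^{1/2}$ in the Gaussian formula of [2]. The lower bound for linear features amounts to Ando's extremal characterization of this mean [16]. The same two traces occur as competing notions of fidelity in quantum information [17].

### 4.4 The entire curve

Exact exchangeability might seem too strict a requirement, so we now relax it. Consider images made of $m$ i.i.d. blocks $(X_i,Y_i)\sim p_{X,Y}$, like the digit mosaics of [1]. The estimator may process all blocks jointly. Let $D_m(P)$ be the infimum of the MSE per block, subject to $d_{\rm pair}\le P$ for the whole image. The symbols $D_{\min}$ and $D_{\rm pair}$ still refer to one block.

**Theorem 4.** *For every $p_{X,Y}$ with $\mathbb E\|X\|^2<\infty$ and every $P\in[0,1]$,*
$$\lim_{m\to\infty}D_m(P)=P\,D_{\min}+(1-P)\,D_{\rm pair}.$$

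The proof is in Appendix E. In the limit, nothing improves on a random choice between $X^*$ and an optimal exchangeable estimator. For a noiseless degradation, fooling the ideal observer in a fraction $\phi\le\frac12$ of the trials therefore requires a limiting MSE of exactly $(1+2\phi)D_{\min}$.

## 5 Denoising

In this section $Y=X+N$, where $N\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. The distortion is the MSE. For a Gaussian source, $\Sigma_*$ commutes with $\Sigma$, so the two tests have the same cost. This property characterizes Gaussian sources (see proof in Appendix F).

**Theorem 5.** *If $X$ has a density and $\mathbb E\|X\|^2<\infty$, the following are equivalent:*

1. *$X$ is Gaussian.*
2. *$D_{\rm pair}=D_{\max}$.*
3. *Equality holds in (5).*

For any other source with a density, the optimal denoiser of [2] is therefore not exchangeable. Applied to each of $m$ i.i.d. blocks, it passes the single-image test perfectly. Side by side it is identified with probability tending to one, because the $m$-fold products of two distinct distributions have total variation distance tending to one.

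Nevertheless, non-Gaussian sources can have exactly exchangeable estimators that are far more accurate than posterior sampling (see proof in Appendix G).

**Theorem 6.** *Fix a source with $\mathbb E\|X\|^2<\infty$ and a bounded, almost everywhere continuous density. Then $D_{\rm pair}/D_{\min}\to1$ as $\sigma\to0$.*

One might now expect the side-by-side test to be cheap in denoising whenever the single-image test is. This fails in high dimension (see proof in Appendix H).

**Theorem 7.** *Fix $\sigma,\delta>0$ and let $\rho=(1+\sigma^2)^{-1/2}$. For every sufficiently large $n$, there is a source on $\mathbb R^n$ with a bounded, almost everywhere continuous density, within total variation distance $\delta$ of $\mathcal N(0,I)$, such that*
$$D_{\max}\le\Big(\frac{2}{1+\rho}+\delta\Big)D_{\min},\qquad D_{\rm pair}\ge(2-\delta)D_{\min}.$$
*Consequently, the supremum of $D_{\rm pair}/D_{\max}$ over dimensions, sources and noise levels is $2$.*

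For the source $\mathcal N(0,I)$ itself, both $D_{\max}/D_{\min}$ and $D_{\rm pair}/D_{\min}$ equal $2/(1+\rho)$. The proof adds a rare class of images that cannot be recognized from $Y$, and that is too sparse to provide accurate outputs. Under the single-image test, the algorithm pays for this class only on the rare occasions when it outputs a member of it. Exchangeability forces the same large error when the *ground truth* belongs to the class. Since the algorithm cannot tell when that happens, it incurs this error on typical inputs too.

## 6 A practical observer

The ideal observer of (2) knows the algorithm being tested. In the noiseless case, there is also an explicit observer that needs only the minimum MSE estimator.

Let $Y=h(X)$, and let $g(x)=\mathbb E[X|Y=h(x)]$ be the result of degrading $x$ and restoring it, for any fixed Borel version of the conditional mean. Given two images $a$ and $b$, compute
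$$s(a,b)=\|a-g(b)\|^2-\|b-g(a)\|^2.$$
Declare $a$ to be real if $s(a,b)>0$, and $b$ otherwise. That is, choose the image that lies farther from the restored version of the other.

**Proposition 1.** *If $Y=h(X)$, every estimator with MSE $D<2D_{\min}$ satisfies $\mathbb E[s(X,\hat X)]\ge 2D_{\min}-D$. If $s(X,\hat X)$ is square integrable, this observer errs with probability at most $\operatorname{Var}[s(X,\hat X)]/(2D_{\min}-D)^2$.*

The proof is in Appendix C. Whatever an algorithm saves relative to posterior sampling is a lower bound on this observer's average margin.

## 7 Conclusion

Showing the ground truth next to a reconstruction changes the distortion needed to fool an ideal observer. We determined that distortion exactly, for all feature distortions, in noiseless problems and in jointly Gaussian problems. In the noiseless case, every improvement over posterior sampling is statistically detectable side by side. For noisy non-Gaussian problems we obtained a general lower bound, but no closed form, and Theorem 5 shows that the bound need not be attained there. How much of this information human observers use remains an experimental question.

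## Appendix A: The examples of Section 3.1

For the $\ell_1$ distance, map each pixel $x_i$ to the function $t\mapsto 1\{x_i>t\}-1\{0>t\}$ in $L^2(\mathbb R)$. The moment condition becomes $\mathbb E\|X\|_1<\infty$.

The standard SSIM is an average, over windows, of products of two factors of the form
$$\frac{2\langle u,u'\rangle+C}{\|u\|^2+\|u'\|^2+C}=\big(2\langle u,u'\rangle+C\big)\int_0^\infty e^{-tC}e^{-t\|u\|^2}e^{-t\|u'\|^2}\,dt .$$
Here $C>0$, and $u,u'$ are the same linear function of the two images. Each factor is a positive semidefinite kernel, and products and averages preserve this property. So SSIM is a continuous positive semidefinite kernel that equals $1$ on the diagonal. If $\Phi$ is its feature map, then $1-\mathrm{SSIM}(x,\hat x)=\frac12\|\Phi(x)-\Phi(\hat x)\|^2$.

## Appendix B: Proof of Theorem 1

We use the Löwner–Heinz inequality: bounded operators on a Hilbert space with $0\preceq S\preceq T$ satisfy $S^{1/2}\preceq T^{1/2}$ (see [18]).

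Write $(Kg)(y)=\mathbb E[g(X)|Y=y]$, so that $G=K^*K$. Let $\hat X$ be exchangeable. Since $p_{\hat X}=p_X$, the formula $(Mg)(\hat X)=\mathbb E[g(X)|\hat X]$ defines a contraction $M$ on $L^2(p_X;\mathcal H)$. It satisfies
$$\langle Mg,g'\rangle=\mathbb E\langle g(X),g'(\hat X)\rangle,$$
so exchangeability makes $M$ self-adjoint. The distortion of $\hat X$ is $2\langle f,(I-M)f\rangle$.

Since $X$ and $\hat X$ are independent given $Y$, we have $(Mg)(\hat X)=\mathbb E[(Kg)(Y)|\hat X]$. Therefore
$$\langle g,Gg\rangle-\|Mg\|^2=\mathbb E\big\|(Kg)(Y)-(Mg)(\hat X)\big\|^2\ge0.\tag{8}$$
As $M$ is self-adjoint, this says that $M^2\preceq G$. Hence
$$M\preceq(M^2)^{1/2}\preceq G^{1/2},$$
which proves (5).

If $\hat X$ attains the bound, then $\langle f,(G^{1/2}-M)f\rangle=0$. The operator $G^{1/2}-M$ is positive semidefinite, so $Mf=G^{1/2}f$. The left-hand side of (8) then vanishes at $g=f$, which gives the stated equality condition.

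For (6), note that $\mathbb E[f^*|X]=(Gf)(X)$, and hence
$$\mathbb E\|f^*-f(X)\|^2=\langle f,(I-G)f\rangle,\qquad \mathbb E\|f^*-\mathbb E[f^*|X]\|^2=\langle f,G(I-G)f\rangle.$$
Let $\mu$ be the spectral measure of $G$ at $f$. Let $\nu$ be the probability measure on $[0,1]$ proportional to $(1-t)\mu(dt)$. The mean of $\nu$ is $v$. Applying Jensen's inequality twice,
$$2\int(1-\sqrt t)\,d\mu=D_{\rm post}\int\frac{d\nu}{1+\sqrt t}\ \ge\ \frac{D_{\rm post}}{1+\int\sqrt t\,d\nu}\ \ge\ \frac{D_{\rm post}}{1+\sqrt v}.\qquad\blacksquare$$

## Appendix C: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* If $Y=h(X)$, then $G$ is the orthogonal projection onto the functions of $h(x)$. Thus $G^{1/2}=G$, and (3) and (5) give $D_{\rm pair}=D_{\rm post}$.

Now let $h$ be linear, and write $x^*(y)=\mathbb E[X|Y=y]$. By the equality condition of Theorem 1, an exchangeable estimator with MSE $2D_{\min}$ satisfies $x^*(Y)=x^*(h(\hat X))$. Linearity gives $h(x^*(y))=y$ for $p_Y$-almost every $y$, and both $Y$ and $h(\hat X)$ have law $p_Y$. Applying $h$ therefore yields $Y=h(\hat X)$. So $(\hat X,Y)=(\hat X,h(\hat X))$ has the law of $(X,Y)$, and $\hat X$ is a posterior sample. ∎

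*Proof of Proposition 1.* The variable $g(\hat X)$ is itself an estimator, so $\mathbb E\|X-g(\hat X)\|^2\ge D_{\min}$. Also $g(X)=X^*$, so (4) gives $\mathbb E\|\hat X-g(X)\|^2=D-D_{\min}$. Subtracting proves the first claim. Since $s$ is antisymmetric, the observer is correct whenever $s(X,\hat X)>0$. The second claim follows from Chebyshev's inequality. ∎

## Appendix D: Proof of Theorem 3

Work in the coordinates $U=A^{-1}X$. The vector $\mathbb E[U|Y]=A^{-1}X^*$ has covariance $\Lambda^2$. Hence $U$ and $V$ are jointly Gaussian, each has law $\mathcal N(0,I)$, and $\mathbb E[UV^T]=\Lambda$. This matrix is symmetric, so the estimator is exchangeable.

For a diagonal matrix $L$ with entries in $[0,1]$, consider the Mehler operator
$$(T_Lg)(u)=\mathbb E\,g\big(Lu+(I-L^2)^{1/2}W\big),\qquad W\sim\mathcal N(0,I).$$
It is the conditional expectation operator of a standard Gaussian pair with cross-covariance $L$. Thus it is self-adjoint, and $T_LT_{L'}=T_{LL'}$.

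For the estimator (7), the operator $M$ of Appendix B is $T_\Lambda$. A posterior sample is jointly Gaussian with $U$, with cross-covariance $\Lambda^2$, so $G=T_{\Lambda^2}=T_\Lambda^2$. Since $T_\Lambda=(T_{\Lambda^{1/2}})^2\succeq0$, it follows that $M=G^{1/2}$. The bound (5) is therefore attained for every $f$.

Put $C=\mathbb E[X\hat X^T]=A\Lambda A^T$. Writing $A=\Sigma^{1/2}O$ with $O$ orthogonal shows that $C=\Sigma\#\Sigma_*$. This gives the formula for the MSE.

By (1) and the formula for $W_2$ between Gaussians (see [2]),
$$D_{\max}=2\operatorname{tr}\Sigma-2\operatorname{tr}(\Sigma^{1/2}\Sigma_*\Sigma^{1/2})^{1/2}.$$
Let $B=\Sigma^{-1/2}C\Sigma^{1/2}$. Since $C\Sigma^{-1}C=\Sigma_*$, we have $B^TB=\Sigma^{1/2}\Sigma_*\Sigma^{1/2}$, and so
$$D_{\rm pair}-D_{\max}=2\operatorname{tr}(B^TB)^{1/2}-2\operatorname{tr}B.$$
By the polar decomposition, this vanishes only if $B$ is symmetric positive semidefinite. Symmetry of $B$ means that $C$ commutes with $\Sigma$, and then so does $\Sigma_*=C\Sigma^{-1}C$. Conversely, if $\Sigma$ and $\Sigma_*$ commute, both traces equal $\operatorname{tr}(\Sigma^{1/2}\Sigma_*^{1/2})$. ∎

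## Appendix E: Proof of Theorem 4

We first show that a limit of approximate estimators is an estimator.

**Lemma 1.** *Let $Q_j$ be distributions of triples $(X,Y,\hat X)$ such that:*

1. *their $(X,Y)$-marginals are bounded by a fixed multiple of $p_{X,Y}$, and their $Y$-marginals converge weakly to $p_Y$;*
2. *$\mathbb E_{Q_j}[(g(X)-(Kg)(Y))\,\psi(Y,\hat X)]\to0$ for all bounded continuous real functions $g,\psi$;*
3. *$\mathbb E_{Q_j}\|X-\hat X\|^2\to d<\infty$.*

*Then some estimator for $p_{X,Y}$ has MSE at most $d$. If $(X,\hat X)$ is exchangeable under every $Q_j$, this estimator can be chosen exchangeable.*

*Proof.* Conditions 1 and 3 make the sequence tight. Let $Q$ be a subsequential weak limit. Its $Y$-marginal is $p_Y$.

The bounded function $Kg$ can be approximated in $L^1(p_Y)$ by bounded continuous functions. By condition 1, the approximation holds uniformly under all $Q_j$ and under $Q$. Condition 2 therefore gives
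$$\mathbb E_Q[(g(X)-(Kg)(Y))\,\psi(Y,\hat X)]=0.$$
So under $Q$, the conditional law of $X$ given $(Y,\hat X)$ is $p_{X|Y}$, and $Q$ defines an estimator. Its MSE is at most $d$ by lower semicontinuity. Exchangeability is preserved by weak limits. ∎

Applied to a minimizing sequence of exchangeable estimators, Lemma 1 shows that **for the MSE, $D_{\rm pair}$ is attained**.

*Upper bound.* With probability $P$, use $X^*$ on every block. Otherwise, apply an optimal exchangeable estimator independently to every block. This estimator has $d_{\rm pair}\le P$ and the claimed MSE.

*Lower bound.* Write $X^m=(X_1,\dots,X_m)$, and similarly for $Y^m$ and $\hat X^m$. Take any sequence of estimators with $d_{\rm pair}\le P$, and let $\Delta_m=\frac1m\|X^m-\hat X^m\|^2$.

Let $F_m$ be events of a fixed probability $\alpha>0$, which may depend on all the variables and on extra randomness. Let $Q_m$ be the law of $(X_I,Y_I,\hat X_I)$ given $F_m$, where $I$ is an independent uniform index. We check conditions 1 and 2 of Lemma 1.

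The $(X,Y)$-marginal of $Q_m$ is at most $p_{X,Y}/\alpha$. For bounded $\psi$, the average $\frac1m\sum_i\psi(Y_i)$ converges to $\mathbb E\psi(Y)$ in $L^1$, and hence also after conditioning on $F_m$. This gives condition 1.

Given $(Y^m,\hat X^m)$, the variables
$$\xi_i=\big(g(X_i)-(Kg)(Y_i)\big)\,\psi(Y_i,\hat X_i)$$
are independent, centered and uniformly bounded. Hence
$$\Big|\mathbb E\Big[\tfrac1m\textstyle\sum_i\xi_i\,\Big|\,F_m\Big]\Big|\le\alpha^{-1}\,\mathbb E\Big|\tfrac1m\textstyle\sum_i\xi_i\Big|=O(m^{-1/2}),$$
which gives condition 2.

Applying Lemma 1 along subsequences, we get $\liminf\mathbb E[\Delta_m|F_m]\ge D_{\min}$. If $(X^m,\hat X^m)$ is exchangeable given $F_m$, we get $\liminf\mathbb E[\Delta_m|F_m]\ge D_{\rm pair}$.

It remains to choose the events. Let $J$ be the law of $(X^m,\hat X^m)$, and let $J^T$ be the law of the swapped pair. Their minimum $J\wedge J^T$ is symmetric and has mass $1-d_{\rm pair}\ge1-P$. Scale it to a symmetric measure $J'\le J$ of mass $1-P$. Let $E_m$ be an event whose conditional probability, given $(X^m,Y^m,\hat X^m)$, is $(dJ'/dJ)(X^m,\hat X^m)$.

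Then $E_m$ has probability $1-P$, and the pair is exchangeable given $E_m$. Apply the two bounds to $E_m$ and to its complement, omitting an event of probability zero. This gives
$$\liminf\mathbb E[\Delta_m]\ge(1-P)D_{\rm pair}+PD_{\min}.\qquad\blacksquare$$

## Appendix F: Proof of Theorem 5

We may assume $\mathbb EX=0$. If $X$ is Gaussian, then $\Sigma_*=\Sigma(\Sigma+\sigma^2I)^{-1}\Sigma$ commutes with $\Sigma$, and Theorem 3 gives statements 2 and 3.

For the converse, we show that either statement makes $Y$ recoverable from an exchangeable estimator, and that this forces a Gaussian source.

**Lemma 2.** *Under statement 2 or 3, there are an exchangeable estimator $\hat X$ and a Borel map $S$ with $Y=S(\hat X)$ almost surely.*

*Proof.* Let $\hat X$ attain $D_{\rm pair}$ (Appendix E). Under statement 3, the equality condition of Theorem 1 says that $X^*$ is a function of $\hat X$.

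Under statement 2, equations (1) and (4) show that $(\hat X,X^*)$ is an optimal coupling for $W_2$. By Brenier's theorem [19], an optimal coupling of two laws with finite second moments, the first of which has a density, is induced by a map. So again $X^*$ is a function of $\hat X$.

The map $y\mapsto\mathbb E[X|Y=y]$ is smooth, with Jacobian $\operatorname{Cov}(X|Y=y)/\sigma^2$. This matrix is positive definite because the posterior has a density. The map is thus strictly monotone, and is a diffeomorphism onto its image. Hence $Y$ is a Borel function of $X^*$. ∎

**Lemma 3.** *If an exchangeable estimator satisfies $Y=S(\hat X)$, then $X$ is Gaussian.*

*Proof.* Given $\hat X=x'$, the law of $X$ is the posterior at $S(x')$. The density of $(X,\hat X)$ with respect to $p_X\otimes p_X$ is therefore proportional to
$$\frac{\exp\big(-\|S(x')-x\|^2/2\sigma^2\big)}{p_Y(S(x'))}.$$
This density is symmetric almost everywhere. Taking logarithms gives
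$$\langle S(x'),x\rangle-\langle S(x),x'\rangle=a(x)-a(x'),\tag{9}$$
where $a(x)=\frac12\|x\|^2-\frac12\|S(x)\|^2-\sigma^2\log p_Y(S(x))$ is finite.

By Fubini's theorem, and because $p_X$ has a density, there are affinely independent points $x_0,\dots,x_n$ such that (9) holds with $x'=x_j$ for every $j$ and $p_X$-almost every $x$. Subtracting the equation for $x_0$ from the equation for $x_j$ gives
$$\langle S(x),x_j-x_0\rangle=\langle S(x_j)-S(x_0),x\rangle+a(x_j)-a(x_0).$$
The vectors $x_j-x_0$ form a basis, so $S$ agrees with an affine map $p_X$-almost everywhere. Both $Y$ and $\hat X$ are centered, so $Y=B\hat X$ for some matrix $B$. Consequently $X+N$ has the law of $BX$.

Comparing covariances gives $B\Sigma B^T=\Sigma+\sigma^2I$, where $\Sigma\succ0$. Thus $B$ is invertible, and $T=\Sigma^{-1/2}B^{-1}\Sigma^{1/2}$ satisfies $TT^T\prec I$. It follows that $B^{-k}\to0$. Iterating the identity in law, with independent copies $N_j$ of $N$,
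$$X\overset{d}{=}B^{-k}X+\sum_{j=1}^kB^{-j}N_j .$$
The first term tends to zero and the second is Gaussian. Hence $X$ is Gaussian. ∎

## Appendix G: Proof of Theorem 6

The construction borrows an idea from the Metropolis–Hastings algorithm [20]. We build a symmetric move of total probability at most one, and complete it with a symmetric fallback. The usual fallback, staying at $X$, is unavailable to an estimator, so we use posterior sampling in its place.

Let $p$ be the density of $X$, and let $\gamma$ be the standard normal density. Fix $\lambda,\eta\in(0,1)$ and put $s=\sigma/\sqrt{1-\lambda^2}$. Choose a compact set $\Gamma$ of continuity points of $p$, on which $p>0$, with $\mathbb P(X\in\Gamma)\ge1-\eta$. By compactness, the function
$$\omega(t)=\sup_{z\in\Gamma,\ \|e\|\le t}\Big|\frac{p(z+e)}{p(z)}-1\Big|$$
is bounded and tends to $0$ as $t\to0$.

*The estimator.* For each $y$, write $z=y-\lambda sw$ and define the measure
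$$Q(A|y)=(1-\eta)\int_{\{w:\ z\in\Gamma\}}1_A(z+sw)\,\frac{p(z+sw)}{p(z)}\,\gamma(w)\,dw .$$
Its total mass $a(y)$ is at most $(1-\eta)\big(1+\int\omega(s\|w\|)\gamma(w)dw\big)$. For small $\sigma$, this is at most $1$ for every $y$. Set
$$p_{\hat X|Y}(\cdot|y)=Q(\cdot|y)+(1-a(y))\,p_{X|Y}(\cdot|y).$$

*Exchangeability.* The second term contributes a mixture of the measures $p_{X|Y=y}\otimes p_{X|Y=y}$ to the law of $(X,\hat X)$. This contribution is symmetric.

For the first term, integrate a test function $\psi(x,\hat x)\ge0$ against
$$p(x)\,\sigma^{-n}\gamma\big((x-y)/\sigma\big)\,Q(d\hat x|y)\,dx\,dy .$$
Substitute $y=z+\lambda sw$ and $x=y+\sigma w''$. Then $x=z+s(\lambda w+\sqrt{1-\lambda^2}\,w'')$, and the integral becomes
$$(1-\eta)\int_\Gamma\mathbb E\Big[\psi(z+sW',\,z+sW)\,\frac{p(z+sW')\,p(z+sW)}{p(z)}\Big]dz,\tag{10}$$
where $W,W'$ are jointly Gaussian standard vectors with cross-covariance $\lambda I$. Expression (10) is unchanged when the arguments of $\psi$ are swapped. So the estimator is exchangeable.

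*Distortion.* Let $\sigma\to0$ in (10), using dominated convergence. Taking $\psi=1$ gives
$$\mathbb E[a(Y)]\to(1-\eta)\,\mathbb P(X\in\Gamma)\ge1-2\eta.$$
Taking $\psi=\|x-\hat x\|^2/\sigma^2$ gives a limit of at most $\mathbb E\|W-W'\|^2/(1-\lambda^2)=2n/(1+\lambda)$.

The contribution of the fallback to the MSE is
$$2\,\mathbb E\big[(1-a(Y))\operatorname{tr}\operatorname{Cov}(X|Y)\big]\le2\,\mathbb E\big[(1-a(Y))\|N\|^2\big]\le2\sigma^2\sqrt{n(n+2)\,\mathbb E[1-a(Y)]}.$$
Hence
$$\limsup_{\sigma\to0}\frac{D_{\rm pair}}{\sigma^2}\le\frac{2n}{1+\lambda}+2\sqrt{2\eta\, n(n+2)}.$$
The right-hand side tends to $n$ as $\lambda\to1$ and $\eta\to0$.

Finally, we need the standard estimate $\liminf D_{\min}/\sigma^2\ge n$ (cf. [21]). Write $Y=X+\sigma N_0$. The posterior density of $(X-Y)/\sigma$ is proportional to $p(Y+\sigma w)\gamma(w)$. Almost surely, $p(Y+\sigma w)\to p(X)>0$ for every $w$. Since $p$ is bounded, the trace of the covariance of this posterior tends to $n$. Fatou's lemma gives the estimate, and $D_{\min}\le D_{\rm pair}$ completes the proof. ∎

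## Appendix H: Proof of Theorem 7

Write $\gamma=\mathcal N(0,I)$. Fix $\eta\in(0,1)$ and $r\in(\rho,1)$, and put $R=-\frac12\log(1-r^2)$. Since $R>\frac12\log(1+\sigma^{-2})$, we can fix $\sigma_1\in(0,\sigma)$ with $R>\frac12\log(1+\sigma_1^{-2})$. All asymptotic notation refers to $n\to\infty$ with these parameters fixed.

We use the soft covering lemma [22], [23] for the Gaussian channel, in the following form. Draw $\lfloor e^{nR}\rfloor$ codewords independently from $\gamma$, where $R>\frac12\log(1+\sigma_1^{-2})$. Add $\mathcal N(0,\sigma_1^2I)$ noise to a uniformly chosen codeword. Then the total variation distance between the resulting law and $\mathcal N(0,(1+\sigma_1^2)I)$ tends to zero in expectation over the codebook.

### The source

By Markov's inequality, we can fix codebooks for which this distance tends to zero, and for which the fraction of codewords $c$ with $|\,\|c\|/\sqrt n-1|>n^{-1/4}$ also tends to zero. Delete those codewords.

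Let $q$ be the law of a uniformly chosen remaining codeword plus an independent uniform point in the ball of radius $1/n$. Let $S$ be the support of $q$. Then:

* **(a)** $d_{\rm TV}\big(q*\mathcal N(0,\sigma_1^2I),\ \gamma*\mathcal N(0,\sigma_1^2I)\big)\to0$.
* **(b)** $\|x\|=(1+o(1))\sqrt n$ uniformly on $S$, and $\gamma(S)\le e^{nR}(2/n)^n\to0$.
* **(c)** For $V\sim\gamma$, the variable $\big(\frac1n\max_{x\in S}\langle V,x\rangle-r\big)_+$ tends to zero in probability.

For (a), the deletion and the small shift each change the noisy law by $o(1)$ in total variation. For (c), let $e$ be a unit vector, let $t\in(r,1)$, and put $\beta^2=t^2/(1-t^2)$. Then
$$\mathbb P\big(\langle V,e\rangle>t\|V\|\big)\le\mathbb E\exp\big(-\beta^2\chi^2_{n-1}/2\big)=(1-t^2)^{(n-1)/2}=o(e^{-nR}).$$
A union bound over the codewords, together with (b) and $\|V\|/\sqrt n\to1$, proves (c).

Take
$$p_X=(1-\eta)\gamma+\eta q .$$
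This source has a bounded, almost everywhere continuous density, and $d_{\rm TV}(p_X,\gamma)\le\eta$. It satisfies $\mathbb E\|X\|^2=n+o(n)$ and $\mathbb E\|X\|^4=O(n^2)$. By (a), the law of $\rho Y$ is within $o(1)$ of $\gamma$ in total variation. Let $B=1$ if $X$ is drawn from $q$, and $B=0$ otherwise.

### Estimators treat the two components alike

**Lemma 4.** *Uniformly over estimators $W$ with $\mathbb E\|W\|^4\le\mathbb E\|X\|^4$,*
$$\mathbb E\big[\langle X,W\rangle\,\big|\,B=b\big]=\rho^2\,\mathbb E\langle Y,W\rangle+o(n),\qquad b=0,1.$$

*Proof.* Split the noise into independent parts $N=N_1+N_2$, with variances $\sigma_1^2$ and $\sigma^2-\sigma_1^2$ per coordinate. Put $Z=X+N_1$ and $\kappa=\sigma^2/(\sigma^2-\sigma_1^2)$. The centered Gaussian vector $N-\kappa N_2$ is uncorrelated with $N$, and so it is independent of $(B,X,Y,W)$. Since $Y-\kappa(Y-Z)=X+(N-\kappa N_2)$,
$$\mathbb E[\langle X,W\rangle|B=b]=\mathbb E[T|B=b],\qquad T=\langle Y-\kappa(Y-Z),W\rangle .$$

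The pair $(Y,W)$ is generated from $Z$ in the same way for both values of $B$. By (a), the laws of $(Z,Y,W)$ given $B=0$, given $B=1$, and unconditionally are within $o(1)$ of each other in total variation. Under each of these laws, $T/n$ and $\langle Y,W\rangle/n$ have bounded second moments. For any two laws $\mu,\mu'$, the Cauchy–Schwarz inequality gives
$$|\mathbb E_\mu F-\mathbb E_{\mu'}F|^2\le2\,d_{\rm TV}(\mu,\mu')\,\big(\mathbb E_\mu F^2+\mathbb E_{\mu'}F^2\big).$$
So the means of $T$ under the three laws agree up to $o(n)$, and the same is true for $\langle Y,W\rangle$.

Finally, $\mathbb E[X|Y,B=0]=\rho^2Y$, and hence $\mathbb E[\langle X,W\rangle|B=0]=\rho^2\,\mathbb E[\langle Y,W\rangle|B=0]$. Combining these relations proves the lemma. ∎

### The side-by-side cost

Let $\hat X$ be exchangeable. Since $p_{\hat X}=p_X$, Lemma 4 applies to both $\hat X$ and $\hat X1_S(\hat X)$. We obtain
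$$\begin{aligned}\eta\,\mathbb E\langle X,\hat X\rangle&=\mathbb E\big[\langle X,\hat X\rangle B\big]+o(n)\\&=\mathbb E\big[\langle X,\hat X\rangle1_S(X)\big]+o(n)\\&=\mathbb E\big[\langle X,\hat X\rangle1_S(\hat X)\big]+o(n)\\&=\rho\,\mathbb E\big[\langle\rho Y,\hat X\rangle1_S(\hat X)\big]+o(n)\\&\le\rho\, r\,n\,\mathbb P(\hat X\in S)+o(n).\end{aligned}$$
The first and fourth lines use Lemma 4. The second uses $\mathbb P(B\ne1_S(X))\le\gamma(S)\to0$ and the fourth moment bound. The third is exchangeability. The last uses (c) with $\rho Y$ in place of $V$. The variable in (c) is then bounded in $L^2$, so its mean also tends to zero.

Since $\mathbb P(\hat X\in S)=\eta+o(1)$, it follows that $\mathbb E\langle X,\hat X\rangle\le\rho rn+o(n)$, uniformly over exchangeable estimators. Therefore
$$D_{\rm pair}\ge2n(1-\rho r)-o(n).\tag{11}$$

### The other two distortions

Conditioning on $B=0$ gives a lower bound on $D_{\min}$, and the estimator $\rho^2Y$ gives an upper bound:
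$$(1-\eta)\,n(1-\rho^2)\le D_{\min}\le n(1-\rho^2)+o(n).\tag{12}$$

By maximal coupling, we can generate $V\sim\gamma$ from $Y$ so that $\mathbb P(V\ne\rho Y)\to0$. Using the fourth moment bounds,
$$\mathbb E\|X-V\|^2=\mathbb E\|X-\rho Y\|^2+o(n)=2n(1-\rho)+o(n).$$
Output $V$ with probability $1-\eta$, and an independent draw from $q$ otherwise. The output has law $p_X$, so
$$D_{\max}\le2n(1-\rho)+4\eta n+o(n).\tag{13}$$

Choosing $r$ close to $\rho$ and $\eta$ small in (11)–(13) proves both inequalities of the theorem. Letting $\sigma$ and $\delta$ tend to zero makes $D_{\rm pair}/D_{\max}$ approach $2$. By (3) and $D_{\rm post}=2D_{\min}$, this ratio never exceeds $2$. ∎
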